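\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\GIC}{\mathsf{GIC}}
\newcommand{\GICC}{\mathsf{GICC}}
\newcommand{\ICC}{\mathsf{ICC}}
\newcommand{\VI}{V_{\mathrm{I}}}

\begin{document}
\title{Disjoint Cycles in Generalized Interlinked Cycles\\ for Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a unicast index coding problem, a cycle in the side-information digraph can be used to save one transmission. The generalized interlinked cycle cover ($\GICC$) scheme of Thapa, Ong, and Johnson saves $K-1$ transmissions on a structure of overlapping cycles called a $K$-$\GIC$. In this paper, we ask how much of this saving is already available from disjoint cycles inside the structure. We first prove that every $K$-$\GIC$ contains at least $K/(\log K)^{3+o(1)}$ vertex-disjoint cycles. If the messages have $t$ bits, and different bits may be coded on different cycles, then cycles save at least $K/(\log K)^{1+2/t+o(1)}$ transmissions. We then construct, for every large $K$, a $K$-$\GIC$ with $O(K)$ vertices, bounded degrees, and girth $\Omega(\log K)$, on which cycles save only $O(K/\log K)$ transmissions. Hence, for $N$ receivers, the largest ratio between the savings of the $\GICC$ and of the cycle cover is $\Omega(\log N)$. It is $O(\log N\log\log N)$ for messages of at least $\log\log N$ bits, and at most $(\log N)^{3+o(1)}$ for messages of any length. Moreover, we show that the $\GICC$ code can be polynomially shorter than the cycle cover, partial clique cover, and local chromatic number codes, even when the girth exceeds any fixed bound.
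\end{abstract}

\begin{IEEEkeywords}
Index coding problem, unicast, interlinked cycles, cycle cover, cycle packing, girth.
\end{IEEEkeywords}

\section{Introduction}

In index coding \cite{birk}, one sender serves $N$ receivers over a noiseless broadcast link, and each receiver already holds some of the messages. When every message has its own receiver, a digraph records who holds what. A code is then measured by its length, or by its \emph{savings} relative to $N$ uncoded transmissions.

An acyclic digraph allows no savings \cite{baryossef}. The cycle cover scheme \cite{baryossef,chaudhry,neely} saves one transmission for each cycle in a family of disjoint cycles. Thapa, Ong, and Johnson showed that overlapping cycles can save more. They introduced the interlinked cycle cover ($\ICC$) \cite{icc}, and then the generalized interlinked cycle cover ($\GICC$) \cite{gicc}. The latter saves $K-1$ transmissions on a $K$-$\GIC$, a structure in which $K$ inner vertices are joined to one another by unique paths. The advantage of these schemes has been shown by examples, and by families with an additive gap linear in $N$ \cite{gicc,journal}. Later work treated cycles among the non-inner vertices \cite{bharadwaj,sasi}.

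These comparisons leave out a basic question: \emph{how many disjoint cycles must a $K$-$\GIC$ contain?} The answer measures what is gained by interlinking. In a clique or an $\ICC$ structure, pairing up the inner vertices gives $\lfloor K/2\rfloor$ disjoint cycles (Lemma~\ref{lem:icc}). One might therefore expect that interlinking never does more than double the savings.

The known lower bounds on the number of disjoint cycles are much weaker than this. They use only the fact that at least $K-1$ vertices must be deleted to make a $K$-$\GIC$ acyclic. By the theorem of Reed, Robertson, Seymour, and Thomas \cite{rrst}, the number of disjoint cycles then tends to infinity with $K$. Their bound has since been made elementary \cite{hatzel} and polynomial (see \cite[Cor.~14.5]{campos}), which gives $\Omega(K^{\varepsilon})$ disjoint cycles for some fixed $\varepsilon>0$. If a vertex may be used twice or four times, the results of Masa\v{r}\'ik et al.\ \cite{masarik} give $\Omega(K^{1/6})$ or $\Omega(K^{1/4})$ cycles, respectively. For fractional packings, Seymour's theorem \cite{seymour} gives $\Omega(K/(\log K\log\log K))$; Chaudhry et al.\ \cite{chaudhry} applied that theorem to index coding with long messages.

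In the other direction, general linear codes can save an unbounded factor more than cycles do, as follows from the digraphs of Gadouleau and Riis \cite{gadouleau}. In the related setting of undirected multiple-unicast networks, Cao \cite{cao} recently proved that the largest gap between coding and routing is logarithmic. These constructions do not produce $\GIC$ structures, in which paths must be unique and cannot cancel one another.

\subsection{Our Contributions}
We first prove that every $K$-$\GIC$ contains at least $K/(\log K)^{3+o(1)}$ disjoint cycles, and that the exponent $3$ improves to $1+2/t$ when cycles are packed bit by bit for $t$-bit messages (Theorem~\ref{th:packing}). We then construct $\GIC$ structures of linear size, bounded degree, and logarithmic girth (Theorem~\ref{th:girth}). Thus the expected factor of two is wrong. For messages of at least $\log\log N$ bits, the largest gain in savings is of order $\log N$, up to a factor $\log\log N$ (Corollary~\ref{cor:gain}). For one-bit messages, we place the exponent of $\log N$ between one and three, but do not determine it. Furthermore, we show that the gain in code length can be polynomial in $N$ even when the girth exceeds any fixed bound (Theorem~\ref{th:length}). Both separations also hold against the clique cover, partial clique cover, local chromatic number, and $\ICC$ schemes.

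\section{Definitions}

Receiver $i\in\{1,\dotsc,N\}$ requests a message $x_i\in\{0,1\}^t$. The digraph $D$ has an arc $(i\to j)$ when receiver $i$ knows $x_j$. The length of a code is the number of broadcast bits divided by $t$, and $\beta(D)$ is the infimum of the lengths over all codes and all $t$. Paths and cycles in digraphs are directed, ``disjoint'' means vertex-disjoint, and logarithms are to base two unless another base is shown. The \emph{girth} is the number of vertices of a shortest cycle.

\begin{definition}[$K$-$\GIC$ \cite{gicc}]
Fix a set $\VI$ of $K\geq2$ \emph{inner} vertices. A \emph{P-path} is a path between two distinct inner vertices that contains no other inner vertex. An \emph{I-cycle} is a cycle with exactly one inner vertex, and an \emph{outer cycle} is a cycle with none. A $K$-$\GIC$ is a union of directed trees $T_i$, $i\in\VI$, where $T_i$ has root $i$ and leaf set $\VI\setminus\{i\}$, that satisfies:
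\begin{enumerate}
\item \emph{Condition 1:} It has no I-cycle.
\item \emph{Condition 2:} It has exactly one P-path from $i$ to $j$ for all distinct $i,j\in\VI$.
\end{enumerate}
\end{definition}

\begin{definition}[Savings of the $\GICC$]
For a digraph $D$, let $S(D)$ be the maximum of $\sum_i(K_i-1)$ over all families of disjoint $K_i$-$\GIC$ sub-digraphs of $D$.
\end{definition}

Outer cycles can obstruct the decoding procedure of \cite{gicc}; see \cite{bharadwaj}. We allow them in the definition of $S(D)$, which only strengthens our upper bounds. The structures that we construct have no outer cycles.

\begin{definition}[Cycle packings]
A \emph{$t$-packing} is a multiset of cycles that uses each vertex at most $t$ times. Let $\nu_t(D)$ be the largest size of a $t$-packing, divided by $t$. A \emph{fractional packing} gives each cycle $C$ a weight $w_C\geq0$ so that $\sum_{C\ni v}w_C\leq1$ for every vertex $v$. Its \emph{value} is $\sum_Cw_C$, and $\nu^*(D)$ is the largest value.
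\end{definition}

Thus $\nu_1(D)$ is the largest number of disjoint cycles. Each cycle of a $t$-packing can carry one bit from each of its vertices while saving one bit. So $\nu_t(D)$ is the savings of the cycle cover scheme for $t$-bit messages. If $D$ has $N$ vertices and girth $\gamma$, then
\begin{equation}\label{eq:girth}
\nu_1(D)\leq\nu_t(D)\leq\nu^*(D)\leq N/\gamma .
\end{equation}

Let $\tau(D)$ be the least number of vertices whose deletion makes $D$ acyclic. We use two known results. First, by \cite[Thm.~4, Case~1]{gicc} and its proof, a $K$-$\GIC$ $D$ with $N$ vertices and no outer cycle has
\begin{equation}\label{eq:opt}
\tau(D)=K-1,\qquad \beta(D)=N-K+1,
\end{equation}
and the $\GICC$ code attains $\beta(D)$ for every $t$. Second, Seymour \cite{seymour} proved that $\tau=O(\nu^*\log(4\nu^*)\log\log(4\nu^*))$ for every digraph with a cycle. Since $\nu^*\leq\tau$, there is an absolute constant $c_0\in(0,1]$ such that, for every digraph $D$,
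\begin{equation}\label{eq:seymour}
\nu^*(D)\geq\frac{c_0\,\tau(D)}{\log K\log\log K}\quad\text{if } K\geq\max\{4,\tau(D)\}.
\end{equation}

\section{The $\GIC$ Structure: Decomposition and Construction}

\subsection{Sub-structures and outer cycles}

\begin{lemma}\label{lem:sub}
Let a digraph $D$ with inner vertex set $\VI$ satisfy Conditions~1 and~2 and have no outer cycle. If $U\subseteq\VI$ and $|U|\geq2$, then the union of the P-paths with both ends in $U$ is a $|U|$-$\GIC$ with no outer cycle.
\end{lemma}
\begin{IEEEproof}
The union contains no vertex of $\VI\setminus U$, so it inherits both conditions and has no outer cycle. Since $D-\VI$ is acyclic, every walk in it is a path. Suppose that two P-paths from $i$ reach a non-inner vertex $v$ in different ways. Continuing both from $v$ along the first one gives two P-paths with the same ends, contrary to Condition~2. Hence the P-paths from $i$ to $U\setminus\{i\}$ form a tree.
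\end{IEEEproof}

\begin{lemma}\label{lem:contract}
For every $K$-$\GIC$ $D$, there is a $K$-$\GIC$ $D'$ with no outer cycle such that $|V(D')|\leq|V(D)|$ and $\nu_t(D')\leq\nu_t(D)$ for all $t$.
\end{lemma}
\begin{IEEEproof}
Contract each strong component of $D-\VI$ to one non-inner vertex, deleting loops and merging parallel arcs. The resulting digraph $D_0$ has no outer cycle. A P-path of $D$ cannot re-enter a component that it has left, so it becomes a P-path of $D_0$.

Conversely, every path or cycle of $D_0$ lifts to one of $D$: choose an original arc for each of its arcs, and join consecutive arcs by a path inside the component between them. The lift visits the same inner vertices and components in the same order. Hence $D_0$ satisfies Conditions~1 and~2, and every $t$-packing of $D_0$ lifts to a $t$-packing of $D$. Now apply Lemma~\ref{lem:sub} to $D_0$ with $U=\VI$.
\end{IEEEproof}

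\subsection{Decomposition of a $K$-$\GIC$ structure into spines}

A P-path can be very long, and it can meet many other P-paths. Nevertheless, it consists of only a few pieces from one fixed family of disjoint paths. To show this, we apply to $\GIC$ structures the symmetric centroid decomposition, which Ganardi, Je\.z, and Lohrey \cite[Lemma~2.2]{ganardi} introduced for grammar-based compression.

\begin{proposition}\label{prop:spines}
Let $D$ be a $K$-$\GIC$ with $K\geq4$ and no outer cycle. Then $V(D)$ can be partitioned into paths, called \emph{spines}, so that the vertex set of every cycle with $k$ inner vertices is a union of at most $3k\log K$ subpaths of spines.
\end{proposition}
\begin{IEEEproof}
For a non-inner vertex $v$, let $A(v)$ be the set of inner vertices that have a path to $v$ through no other inner vertex. Let $B(v)$ be the set of inner vertices to which $v$ has such a path. Both sets are nonempty, because $v$ lies on a P-path. For an arc $(u\to v)$ between non-inner vertices,
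\begin{equation}\label{eq:mono}
A(u)\subseteq A(v),\qquad B(u)\supseteq B(v).
\end{equation}

Let $v,v'$ be distinct non-inner out-neighbors of a non-inner vertex $u$. If $j\in B(v)\cap B(v')$, then any $i\in A(u)$ reaches $j$ both through $(u\to v)$ and through $(u\to v')$. This violates Condition~1 if $i=j$, and Condition~2 otherwise. So $B(v)$ and $B(v')$ are disjoint. In the same way, distinct non-inner in-neighbors of $u$ have disjoint sets $A(\cdot)$.

Give each non-inner vertex $v$ the label
\[
\bigl(\lfloor\log|A(v)|\rfloor,\ \lfloor\log|B(v)|\rfloor\bigr).
\]
Call an arc \emph{heavy} if its ends are non-inner and have equal labels. If a vertex $u$ with label $(a,b)$ had two heavy out-arcs, then $|B(u)|\geq2^b+2^b$, which is false. Similarly, $u$ has at most one heavy in-arc. As there is no outer cycle, the heavy arcs form disjoint paths. Take these paths, and all remaining single vertices, as the spines.

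By \eqref{eq:mono}, along the internal vertices of a P-path the first entry of the label never decreases and the second never increases. The label therefore changes at most $2\log K$ times. So a P-path without its last vertex consists of at most $2\log K+2\leq3\log K$ subpaths of spines. Finally, a cycle with $k$ inner vertices has $k\geq2$, and it is a concatenation of $k$ P-paths.
\end{IEEEproof}

\subsection{Construction of a $\GIC$ structure from ladders}\label{sec:construction}

Let $q\geq3$. A \emph{ladder} from vertices $(a_1,\dotsc,a_q)$ to vertices $(b_1,\dotsc,b_q)$ has $2(q-1)$ new vertices $r_p,l_p$, and the arcs
\begin{align*}
&a_p\to r_p\to b_{p+1},\quad a_{p+1}\to l_p\to b_p &&(1\leq p\leq q-1),\\
&r_p\to r_{p+1},\quad l_{p+1}\to l_p &&(1\leq p\leq q-2).
\end{align*}
This is the usual circuit for prefix and suffix sums. It has no path from $a_p$ to $b_p$. For $p\neq p'$, it has exactly one path from $a_p$ to $b_{p'}$. This path passes through $r_p,\dotsc,r_{p'-1}$ if $p<p'$, and through $l_{p-1},\dotsc,l_{p'}$ if $p>p'$.

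Take $\VI=\{1,\dotsc,q\}^3$, and call its elements \emph{points}. A \emph{line in direction} $h\in\{1,2,3\}$ is a set of $q$ points that agree outside coordinate $h$. Fix an arbitrary ordering of each line. We build a digraph $D^{(q)}$ from two parts that share only the inner vertices.

\emph{Part 1.} For each point $y$, add non-inner vertices $y^{(1)}$ and $y^{(2)}$, and put $y^{(0)}=y^{(3)}=y$. For each line in direction $h$, add a ladder from the vertices $y^{(h-1)}$ to the vertices $y^{(h)}$, where $y$ runs through the line in its fixed order.

\emph{Part 2.} Read coordinate indices modulo three, and let $L(h,a,b)$ be the line $\{y:y_h=a,\ y_{h+1}=b\}$. Give each such line a \emph{collector} and a \emph{distributor}, each a path on $q$ new vertices. The $p$-th point of the line sends an arc to the $p$-th vertex of the collector, and receives an arc from the $p$-th vertex of the distributor. For each pair $(h,a)$, add a ladder from the last vertices of the collectors of $L(h,a,1),\dotsc,L(h,a,q)$ to the first vertices of their distributors.

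The two parts fit together because of the following fact about three bits in cyclic order:
\begin{itemize}
\item[$(*)$] If the bits are not all equal, then there is exactly one $h$ such that bit $h$ is $0$ and bit $h+1$ is $1$. If they are all equal, there is no such $h$.
\end{itemize}
This degree-two description of the not-all-equal function is familiar from communication complexity \cite{nisan}. Related decompositions appear in work on ordered biclique partitions \cite{amano,shigeta}.

\begin{proposition}\label{prop:construction}
For any orderings of the lines, $D^{(q)}$ satisfies Conditions~1 and~2 and has no outer cycle. It has fewer than $15q^3$ vertices, and its in-degrees and out-degrees are at most five.
\end{proposition}
\begin{IEEEproof}
In each part, the non-inner vertices form successive acyclic stages, so there is no outer cycle. Consider the ways to go from a point $y$ to a point $z$ through non-inner vertices only. In Part~1, the $h$-th ladder must change coordinate $h$, and it changes no other coordinate. So Part~1 gives one way if $y$ and $z$ differ in all three coordinates, and none otherwise. Part~2 gives one way for each $h$ with $y_h=z_h$ and $y_{h+1}\neq z_{h+1}$. By $(*)$, it gives one way if $y$ and $z$ differ in one or two coordinates, and none otherwise. In total, there is one way if $y\neq z$, and none if $y=z$.

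The number of vertices is
\[
3q^3+6q^2(q-1)+6q^3+6q(q-1)=15q^3-6q.
\]
An inner vertex has at most two out-arcs in Part~1 and three in Part~2, and likewise for in-arcs. All other in-degrees and out-degrees are at most two.
\end{IEEEproof}

\section{Results}

For $K\geq4$ and $t\geq1$, define
\[
f_t(K)\triangleq(\log K)^{1+2/t}(\log\log K)^{1+1/t}.
\]

\subsection{Every $\GIC$ structure contains many disjoint cycles}

We first state a rounding lemma. It rests on the endpoint argument used for families of multiple intervals \cite{alon,baryehuda}.

\begin{lemma}\label{lem:round}
Let the vertices of a digraph $D$ be partitioned into paths, and let the vertex set of each cycle $C$ be a union of $s(C)$ subpaths of these paths. If $w$ is a fractional packing of value $W>0$ and $\sum_Cw_Cs(C)\leq M$, then for every $t\geq1$,
\[
\nu_t(D)\geq\frac{W}{2e}\left(\frac{W}{2M}\right)^{1/t}.
\]
\end{lemma}
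\begin{IEEEproof}
See Appendix~\ref{app:round}.
\end{IEEEproof}

\begin{theorem}\label{th:packing}
There is an absolute constant $c>0$ such that every $K$-$\GIC$ $D$ with $K\geq4$ and $N$ vertices, with or without outer cycles, satisfies:
\begin{enumerate}
\item[(a)] $\nu_t(D)\geq cK/f_t(K)$ for every $t\geq1$. In particular, $D$ has at least $cK/((\log K)^3(\log\log K)^2)$ disjoint cycles.
\item[(b)] $\nu_1(D)\geq cK^2/(N\log K\log\log K)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:contract}, we may assume that $D$ has no outer cycle. Then $\tau(D)=K-1$ by \eqref{eq:opt}. Put $\Lambda=\log K\log\log K$.

(a) By \eqref{eq:seymour}, $D$ has a fractional packing $w$ of value $W\geq c_0K/(2\Lambda)$. Summing its constraints over the inner vertices gives
\[
\sum_Cw_C\,|V(C)\cap\VI|\leq K.
\]
By Proposition~\ref{prop:spines}, we can therefore apply Lemma~\ref{lem:round} with $M=3K\log K$. This yields
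\[
\nu_t(D)\geq\frac{c_0K}{4e\Lambda}\left(\frac{c_0}{12\Lambda\log K}\right)^{1/t}\geq\frac{c_0^2}{48e}\cdot\frac{K}{f_t(K)}.
\]

(b) Repeatedly delete the vertices of a shortest cycle, until more than $(K-1)/2$ vertices have been deleted. Before each step, the remaining digraph has $\tau\geq(K-1)/2$. By \eqref{eq:seymour} and \eqref{eq:girth}, it has a cycle with at most $2N\Lambda/(c_0(K-1))$ vertices. So the process finds at least $c_0(K-1)^2/(4N\Lambda)$ disjoint cycles.
\end{IEEEproof}

\subsection{A $\GIC$ structure of linear size can have logarithmic girth}

We now choose the orderings in Section~\ref{sec:construction}. Let $\Gamma$ be the undirected graph on the points in which two points are adjacent when they are consecutive on some line.

\begin{lemma}\label{lem:few}
Let $q$ be large, and let $g=\lfloor\frac12\log_{12}q\rfloor$. The lines can be ordered so that $\Gamma$ has at most $q^{5/2}$ cycles of length at most $g$.
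\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:few}.
\end{IEEEproof}

\begin{theorem}\label{th:girth}
For every sufficiently large $K$, there is a $K$-$\GIC$ $D$ with no outer cycle, at most $16K$ vertices, in-degrees and out-degrees at most five, and girth at least $(\log K)/22$. Consequently, $\nu_t(D)\leq\nu^*(D)\leq352K/\log K$ for every $t$.
\end{theorem}
\begin{IEEEproof}
Let $q=\lceil K^{1/3}\rceil$, and build $D^{(q)}$ with the orderings of Lemma~\ref{lem:few}. The edge of $\Gamma$ between the $p$-th and $(p+1)$-th points of a line corresponds to the two vertices $r_p,l_p$ of that line's ladder in Part~1. Choose one edge from each cycle of $\Gamma$ of length at most $g$, and \emph{mark} its two ladder vertices. Also mark the last vertex of each collector. At most $2q^{5/2}+3q^2$ vertices are marked, and they are all non-inner.

We claim that every cycle $C$ of $D^{(q)}$ with at most $g$ vertices contains a marked vertex. If $C$ enters Part~2, then it contains the last vertex of a collector. Otherwise, its ladder vertices, read in order, describe a closed walk in $\Gamma$ of length at most $g$. Cyclically consecutive edges of this walk are distinct. Indeed, within one ladder the walk moves monotonically along a line, and consecutive ladders belong to lines in different directions, which share no edge. So the edges of the walk contain a cycle of $\Gamma$ of length at most $g$. The walk uses the chosen edge of that cycle, and the claim follows.

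Now replace each marked vertex by a path on $g+1$ vertices, with its in-arcs entering the first vertex and its out-arcs leaving the last. This preserves Conditions~1 and~2, the degree bound, and the absence of outer cycles. Every cycle now has at least
\[
g+1>\frac{\log q}{2\log12}\geq\frac{\log K}{6\log12}>\frac{\log K}{22}
\]
vertices. The total number of vertices is at most
\[
15q^3+g(2q^{5/2}+3q^2)=(15+o(1))K.
\]
Apply Lemma~\ref{lem:sub} to any $K$ of the points to obtain $D$. The last assertion follows from \eqref{eq:girth}.
\end{IEEEproof}

\begin{remark}
Part~2 can be lengthened cheaply because all its P-paths pass through a set of only $3q^2$ vertices. A similar device, sending a low-rank correction along a few long paths, is used in \cite{cao}.
\end{remark}

\begin{remark}
By Theorem~\ref{th:packing}(b), every $K$-$\GIC$ with $O(K)$ vertices has $\Omega(K/(\log K\log\log K))$ disjoint cycles. Among structures of linear size, Theorem~\ref{th:girth} is therefore sharp up to a factor $O(\log\log K)$, even for $t=1$.
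\end{remark}

\subsection{The largest gain in savings over the cycle cover scheme}

Let $G_t(N)$ be the maximum of $S(D)/\nu_t(D)$ over all digraphs $D$ with $N$ vertices and at least one cycle.

\begin{corollary}\label{cor:gain}
There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $N$ and all $t\geq1$,
\[
c_1\log N\leq G_t(N)\leq c_2f_t(N).
\]
If $t\geq\log\log N$, then $G_t(N)\leq8c_2\log N\log\log N$.
\end{corollary}
\begin{IEEEproof}
For the lower bound, take the structure of Theorem~\ref{th:girth} with $K=\lfloor N/16\rfloor$, and add isolated vertices.

For the upper bound, let $D_1,D_2,\dotsc$ be disjoint $K_i$-$\GIC$ sub-digraphs that attain $S(D)$. If $K_i\geq4$, then $K_i-1\leq f_t(N)\nu_t(D_i)/c$ by Theorem~\ref{th:packing}(a). If $K_i\leq3$, then $K_i-1\leq2\nu_t(D_i)$, because $D_i$ has a cycle. Sum these bounds, and use $\sum_i\nu_t(D_i)\leq\nu_t(D)$.

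Finally, if $t\geq\log\log N$, then $(\log N)^{2/t}\leq4$ and $(\log\log N)^{1/t}\leq2$.
\end{IEEEproof}

\subsection{A $\GIC$ structure of large girth can have a short code}

In Theorem~\ref{th:girth}, the code saves a constant fraction of the transmissions. If the bound on the girth is fixed and the degrees may grow, it can save almost all of them.

\begin{theorem}\label{th:length}
For every integer $g\geq2$, there are $\GIC$ structures $D$ with arbitrarily many vertices $N$, no outer cycle, and girth greater than $g$, whose $\GICC$ code has length
\[
\beta(D)\leq57g\,N^{1-1/(3g)}.
\]
\end{theorem}
\begin{IEEEproof}
We replace the lines of Section~\ref{sec:construction} by a sparser system of blocks, obtained by the standard deletion method. Let $n\geq4$ and $m=\lceil6n^{1-1/(3g)}\rceil$. Take $n$ points and three classes of $m$ blocks each. Put each point in one block of each class, uniformly and independently. In the point--block incidence graph, the expected number of cycles of length $2k$, for $2\leq k\leq3g$, is at most
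\[
n^k(3m)^km^{-2k}=(3n/m)^k\leq2^{-k}n.
\]
These bounds sum to at most $n/2$. Fix an outcome with at most $n/2$ such cycles, and delete one point from each. This leaves a set $\VI$ of $K\geq n/2$ points whose incidence graph has no cycle of length at most $6g$.

Write $y\sim_hz$ if $y$ and $z$ lie in the same block of class $h$. A \emph{route} from $y$ to $z$ is a sequence of points
\[
y=u_0\sim_1u_1\sim_2u_2\sim_3u_3=z.
\]
Step $h$ \emph{moves} if $u_{h-1}\neq u_h$, and \emph{stays} otherwise. The moving steps form a non-backtracking walk of length at most six in the incidence graph, and this walk determines the route. Two different such walks with the same ends would contain a cycle of length at most $12\leq6g$. So there is at most one route from $y$ to $z$. In particular, the only route from $y$ to $y$ is constant.

Draw an arc $(y\to z)$ if there is a route from $y$ to $z$ in which all three steps move. For a block $P$, let
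\[
N_h(P)=\{y:\ y\sim_hu\text{ for some }u\in P\setminus\{y\}\}.
\]
By $(*)$ and the uniqueness of routes, the remaining ordered pairs of distinct points split into four disjoint types. Each type is a disjoint union of at most $m$ product sets:
\begin{enumerate}
\item Step 1 stays and step 2 moves. These pairs form the sets $N_2(P)\times P$, for $P$ of class~3.
\item Step 2 stays and step 3 moves. These pairs form the sets $P\times N_3(P)$, for $P$ of class~1.
\item Step 3 stays and step 1 moves. These pairs form the sets $N_1(P)\times P$, for $P$ of class~2.
\item There is no route. All points of a class-1 block $P$ have routes to the same set $R(P)$, so these pairs form the sets $P\times(\VI\setminus R(P))$.
\end{enumerate}
For each nonempty product set $Y\times Z$ in this list, add a path on $g$ new vertices. Draw arcs from all of $Y$ to its first vertex, and from its last vertex to all of $Z$.

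The resulting digraph $D$ satisfies Conditions~1 and~2, has no outer cycle, and is the union of its P-paths. By Lemma~\ref{lem:sub}, it is a $K$-$\GIC$. A cycle through a new vertex has more than $g$ vertices. A cycle consisting of $k\leq g$ inner vertices would give a closed non-backtracking walk of length $6k$ in the incidence graph, which is impossible. So the girth exceeds $g$. Finally, $m\leq14K^{1-1/(3g)}$, and \eqref{eq:opt} gives
\[
\beta(D)=N-K+1\leq4gm+1\leq57g\,N^{1-1/(3g)}.
\]
\end{IEEEproof}

\begin{remark}
For $g=2$, the product sets form an ordered biclique partition of a complete graph. In this case, using the partitions of Shigeta and Amano \cite{shigeta} instead gives the better length $N^{1/2+o(1)}$.
\end{remark}

\section{Comparison with Existing Techniques}

\subsection{The $\ICC$ scheme at most doubles the savings of the cycle cover scheme}

An $\ICC$ structure is a $\GIC$ in which every non-inner vertex has out-degree one \cite[proof of Thm.~2]{gicc}.

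\begin{lemma}\label{lem:icc}
A $K$-$\GIC$ in which every non-inner vertex has out-degree one contains $\lfloor K/2\rfloor$ disjoint cycles.
\end{lemma}
\begin{IEEEproof}
All P-paths through a given non-inner vertex end at the same inner vertex. Hence P-paths with different last vertices share no non-inner vertex. Choose $\lfloor K/2\rfloor$ disjoint pairs $\{i,j\}$ of inner vertices, and for each pair join the P-path from $i$ to $j$ to the one from $j$ to $i$.
\end{IEEEproof}

So the $\ICC$ scheme saves at most $2\nu_1(D)$ transmissions on any digraph $D$. By Corollary~\ref{cor:gain}, removing the restriction on out-degrees raises this constant factor to at least a logarithmic one.

\subsection{Performance improvement of the $\GICC$ scheme over other graph-based schemes}

\begin{proposition}\label{prop:others}
Let $D$ have $N$ vertices, girth $\gamma\geq3$, and out-degrees at most $\Delta$, where $\Delta\geq2$. The clique cover \cite{birk}, cycle cover, $\ICC$, partial clique cover \cite{birk}, and local chromatic number \cite{local} schemes, with or without time sharing, each save at most $N\min\{2/3,\ \Delta/\gamma\}$ transmissions on $D$.
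\end{proposition}
\begin{IEEEproof}
Each scheme codes separately on sub-digraphs, using every vertex with total weight at most one. It therefore suffices to bound the savings on one sub-digraph with $n$ vertices.

A clique has $n=1$ and saves nothing. A cycle saves $1\leq n/\gamma$. By Lemma~\ref{lem:icc}, an $\ICC$ structure saves $K-1\leq2n/\gamma$. A partial clique saves its minimum out-degree $\delta$. If $\delta\geq1$, then it contains a cycle, so $n\geq\gamma$ and $\delta\leq\Delta n/\gamma$. Also $\delta<n/2$, because there is no cycle on two vertices. In a local coloring, fractional or not, the color classes are cliques of $D$, and hence single vertices. The code length is then the largest number of messages unknown to a receiver, namely $n-\delta$, as for a partial clique.
\end{IEEEproof}

On the structures of Theorem~\ref{th:girth}, all these schemes save $O(N/\log N)$ transmissions, whereas the $\GICC$ scheme saves at least $N/16-1$. On the structures of Theorem~\ref{th:length}, all these schemes need at least $N/3$ transmissions, whereas the $\GICC$ scheme needs $O(gN^{1-1/(3g)})$. In both cases, the $\GICC$ code is optimal by \eqref{eq:opt}. We make no such claim about composite coding.

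\section{Conclusion}

In this work, we asked how many disjoint cycles a $K$-$\GIC$ must contain. We showed that the least possible number lies between $K/(\log K)^{3+o(1)}$ and $O(K/\log K)$. For structures of linear size, and for bitwise packings with messages of at least $\log\log K$ bits, the lower bound improves to $\Omega(K/(\log K\log\log K))$. Interlinking can thus multiply the savings of cycles by an unbounded factor, but never by more than a polylogarithmic one. Two gaps remain. We do not know whether the factor $\log\log K$, which comes from Seymour's theorem, is needed for $\GIC$ structures. We also do not know the exact exponent of $\log K$ for short messages and structures of arbitrary size.

\begin{thebibliography}{99}

\bibitem{birk}
Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp. 1257--1264.

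\bibitem{baryossef}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp. 1479--1494, 2011.

\bibitem{chaudhry}
M.~A.~R. Chaudhry, Z.~Asad, A.~Sprintson, and M.~Langberg, ``On the complementary index coding problem,'' in \emph{Proc. IEEE ISIT}, 2011.

\bibitem{neely}
M.~J. Neely, A.~S. Tehrani, and Z.~Zhang, ``Dynamic index coding for wireless broadcast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp. 7525--7540, 2013.

\bibitem{icc}
C.~Thapa, L.~Ong, and S.~J. Johnson, ``A new index coding scheme exploiting interlinked cycles,'' in \emph{Proc. IEEE ISIT}, 2015, pp. 1024--1028.

\bibitem{gicc}
C.~Thapa, L.~Ong, and S.~J. Johnson, ``Generalized interlinked cycle cover for index coding,'' arXiv:1504.04806, 2015.

\bibitem{journal}
C.~Thapa, L.~Ong, and S.~J. Johnson, ``Interlinked cycles for index coding: Generalizing cycles and cliques,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, 2017.

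\bibitem{bharadwaj}
K.~V. Bharadwaj and B.~S. Rajan, ``On index codes for interlinked cycle structured side-information graphs,'' arXiv:1802.04183, 2018.

\bibitem{sasi}
S.~Sasi and B.~S. Rajan, ``On optimal index codes for interlinked cycle structures with outer cycles,'' arXiv:1804.09120, 2018.

\bibitem{rrst}
B.~Reed, N.~Robertson, P.~Seymour, and R.~Thomas, ``Packing directed circuits,'' \emph{Combinatorica}, vol.~16, no.~4, pp. 535--554, 1996.

\bibitem{hatzel}
M.~Hatzel, S.~Kreutzer, M.~G. Milani, and I.~Muzi, ``Cycles of well-linked sets I: An elementary bound for directed cycle packing,'' arXiv:2404.19222, 2024.

\bibitem{campos}
V.~Campos, A.~Ibiapina, R.~Lopes, R.~Nogueira, and I.~Sau, ``Toward a human-friendly proof of a polynomial bound for the Directed Grid Theorem,'' arXiv:2611.34710, 2026.

\bibitem{masarik}
T.~Masa\v{r}\'ik, I.~Muzi, M.~Pilipczuk, P.~Rz\c{a}\.zewski, and M.~Sorge, ``Packing directed cycles quarter- and half-integrally,'' arXiv:1907.02494, 2019.

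\bibitem{seymour}
P.~D. Seymour, ``Packing directed circuits fractionally,'' \emph{Combinatorica}, vol.~15, no.~2, pp. 281--288, 1995.

\bibitem{gadouleau}
M.~Gadouleau and S.~Riis, ``Graph-theoretical constructions for graph entropy and network coding based communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp. 6703--6717, 2011.

\bibitem{cao}
C.~Cao, ``A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks,'' arXiv:2612.40124, 2026.

\bibitem{ganardi}
M.~Ganardi, A.~Je\.z, and M.~Lohrey, ``Balancing straight-line programs,'' arXiv:1902.03568, 2019.

\bibitem{nisan}
N.~Nisan and A.~Wigderson, ``On rank vs.\ communication complexity,'' \emph{Combinatorica}, vol.~15, no.~4, pp. 557--565, 1995.

\bibitem{amano}
K.~Amano, ``Some improved bounds on communication complexity via new decomposition of cliques,'' \emph{Discrete Appl. Math.}, vol.~166, pp. 249--254, 2014.

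\bibitem{shigeta}
M.~Shigeta and K.~Amano, ``Ordered biclique partitions and communication complexity problems,'' \emph{Discrete Appl. Math.}, vol.~184, pp. 248--252, 2015.

\bibitem{alon}
N.~Alon, ``Piercing $d$-intervals,'' \emph{Discrete Comput. Geom.}, vol.~19, pp. 333--334, 1998.

\bibitem{baryehuda}
R.~Bar-Yehuda, M.~M. Halld\'orsson, J.~Naor, H.~Shachnai, and I.~Shapira, ``Scheduling split intervals,'' \emph{SIAM J. Comput.}, vol.~36, no.~1, pp. 1--15, 2006.

\bibitem{local}
K.~Shanmugam, A.~G. Dimakis, and M.~Langberg, ``Local graph coloring and index coding,'' in \emph{Proc. IEEE ISIT}, 2013, pp. 1152--1156.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

For each cycle $C$, fix its $s(C)$ subpaths, and call their first vertices the \emph{starts} of $C$. Put
\[
p=\left(\frac{t!\,W}{2M}\right)^{1/t}.
\]
Independently for each $C$, sample a Poisson number of copies of $C$ with mean $pw_C$. The expected total number of copies is $pW$. Discard, all at once, every copy that has a start lying on at least $t$ other sampled copies.

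The surviving copies form a $t$-packing. Indeed, suppose that $t+1$ of them contain a vertex $v$. Each has a subpath containing $v$, and these subpaths lie on the same path of the partition. The last of their first vertices along this path belongs to all $t+1$ subpaths. A copy with that start would have been discarded.

Next, fix a cycle $C$ with $w_C>0$ and a start $v$ of $C$. The number $Z$ of sampled copies through $v$ is Poisson with mean
\[
\mu=p\sum_{C'\ni v}w_{C'}\leq p.
\]
Given $Z$, the expected number of copies of $C$ is $(pw_C/\mu)Z$. These copies are discarded on account of $v$ only if $Z\geq t+1$. Hence the expected number of copies of $C$ discarded on account of $v$ is at most
\[
\frac{pw_C}{\mu}\cdot\frac{\mathbb{E}[Z(Z-1)\cdots(Z-t)]}{t!}
=pw_C\,\frac{\mu^t}{t!}\leq pw_C\,\frac{W}{2M}.
\]
Summing over all cycles and all their starts, the expected number of discarded copies is at most $pW/2$. So some outcome leaves at least $pW/2$ copies, and $\nu_t(D)\geq pW/(2t)$. The lemma follows from $(t!)^{1/t}\geq t/e$.

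\section{Proof of Lemma~\ref{lem:few}}\label{app:few}

Order the lines uniformly at random and independently. Consider $j\leq q/2$ distinct pairs of points on one line. They can all be consecutive only if they form disjoint paths. In that case, treat each of these paths as a single object with two orientations. This shows that all $j$ pairs are consecutive with probability at most
\[
\frac{2^j(q-j)!}{q!}\leq\left(\frac4q\right)^{j}.
\]

Let $3\leq k\leq g$, and note that $g\leq q/2$. There are at most $q^3(3q)^{k-1}$ sequences of $k$ distinct points in which cyclically consecutive points share a line. Group the $k$ consecutive pairs of such a sequence by their lines. By independence, the sequence is a cycle of $\Gamma$ with probability at most $(4/q)^k$. The expected number of cycles of length at most $g$ is therefore at most
\[
\sum_{k=3}^{g}q^3(3q)^{k-1}\left(\frac4q\right)^k
=\frac{q^2}{3}\sum_{k=3}^{g}12^k\leq q^2\,12^g\leq q^{5/2}.
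\]
Some choice of the orderings has no more than this number of such cycles.

\end{document}
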